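\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\RP}{\mathbb R_+^*}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rh}{\widehat R}
\newcommand{\oo}[1]{\left]#1\right[}
\newcommand{\head}[1]{\medskip\noindent{\bfseries #1}}

\title{\sffamily A Short Proof of the Spectral Splitting Theorem\\
for Signal Detection with Large Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Silverstein and Combettes showed that the proportion of sources to
sensors in a large array can be estimated from a number of samples
comparable to the number of sensors, provided an explicit inequality
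holds. The sample spectrum is close to a nonrandom distribution, and the
inequality states exactly when this distribution splits into a noise
part and a signal part of the correct masses. A short, self-contained
proof of this result is presented under the original assumptions: the
data are linear combinations of independent, identically distributed,
centered variables of finite variance, and the ratio of sensors to
samples stays away from zero and infinity. No limit theorem for random
matrices is quoted. The approximation is obtained from one monotone real
equation and is uniform over the array and the signal powers. The gap
and the masses on either side of it are obtained together, without
contour integration.
\end{abstract}

\section{Introduction}

When $p$ sensors receive $q<p$ signals in white noise, the $p-q$ smallest
eigenvalues of the covariance matrix $R$ of the data are equal to the
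noise power. The sample covariance matrix $\Rh$ formed from $n$ snapshots
is a poor estimate of $R$ if $n$ is of the order of $p$. Silverstein and
Combettes \cite{SC} found that $q/p$ can often be recovered nevertheless.
Their result has two halves. The spectrum of $\Rh$ is uniformly close to
a nonrandom distribution $F$ \cite[Theorems 2 and 3]{SC}, and the support
of $F$ splits in the proportions $1-q/p$ and $q/p$ if and only if an
explicit inequality holds \cite[Proposition 2]{SC}.

In \cite{SC} the first half rests on the limit theorem of Yin \cite{Yin},
proved by the method of moments, and on a reduction to Gaussian data.
Resolvent proofs of the limit theorem were later given in
\cite{SB,S95,BZ}. The shortest we know is that of Yaskov \cite{Ya16}, who
treats $R=I$ and, in \cite{Ya14}, reduces general covariances to the
Gaussian case. The second half rests on a description of the support
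indicated in \cite{MP} and proved by Silverstein and Choi \cite{SCh}. The
masses then call for a separate computation, carried out in \cite{SC} by
a change of variables in a contour integral; see also
\cite[Lemma A.1]{KY}.

The aim of this note is to prove both halves from first principles and
with fewer steps. Two observations are responsible for the savings.
First, at a negative spectral parameter, the mean of the
Sherman--Morrison factor nearly solves a real equation of slope at least
one. The factor itself never has to be approximated, and neither a
Gaussian comparison nor a uniqueness or stability theorem for the complex
Mar\v{c}enko--Pastur equation is needed. Second, one can compute the value
of $F$ at a candidate gap point before knowing that there is a gap. This
value is locally constant, so a single computation delivers both the gap
and the masses, whether $p/n$ is below, equal to, or above one.

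Section~\ref{sec:2} states the results on random matrices and identifies
the borrowed ideas. Section~\ref{sec:3} states the detection theorems,
and Section~\ref{sec:4} concludes. The proofs are collected in the
Appendix (Section~\ref{sec:5}).

\section{Spectral Theory of Sample Covariance Matrices}
\label{sec:2}

We write $\RP=\oo{0,+\infty}$ and $x^+=\max\{x,0\}$. Every distribution
function (d.f.) below vanishes on $\oo{-\infty,0}$, and $\Rightarrow$
stands for weak convergence. The empirical d.f.\ of the eigenvalues of a
matrix $M$ is $F^M$. The symbol $\|\cdot\|$ denotes the operator norm of a
matrix and the supremum norm of a function.

Let $(V_{ij})_{i,j\geq1}$ be i.i.d.\ real or complex random variables with
$\EE V_{11}=0$ and $\EE|V_{11}|^2=1$. Limits are taken as $p\to+\infty$,
with $n=n(p)$ and $d=d(p)$ such that $p/n$ stays in a compact subset of
$\RP$ and $d=O(p)$. For each $p$, let $\Gamma$ be an arbitrary nonrandom
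$p\times d$ matrix, and set
\begin{equation}\label{model}
V=[V_{ij}]_{d\times n},\qquad R=\Gamma\Gamma^*,\qquad
\Rh=\frac1n\Gamma VV^*\Gamma^*.
\end{equation}
Given $y>0$, a d.f.\ $H$, and $s>0$, consider the equation
\begin{equation}\label{Phi}
\Phi(u)=1,\quad\text{where}\quad \Phi(u)=u+y\int\frac{ut}{s+ut}\,dH(t).
\end{equation}
On $[0,1]$ the function $\Phi$ is continuous, starts from $0$, and has
slope at least $1$. Hence \eqref{Phi} has a unique root $u(s)$ in
$\left]0,1\right]$ and, for every $r$ in $[0,1]$,
\begin{equation}\label{stab}
r-u(s)\ \text{ lies between }\ 0\ \text{ and }\ \Phi(r)-1.
\end{equation}

\head{Theorem 1.}
For every $y>0$ and every d.f.\ $H$ there is a unique d.f.\ $F=F_{y,H}$
such that
\begin{equation}\label{defF}
y\int\frac{x}{s+x}\,dF(x)=1-u(s)\quad\text{for all }s>0.
\end{equation}
It is continuous on $\RP$. If $p/n\to y$ and $F^R\Rightarrow H$ in
\eqref{model}, then $F^{\Rh}\Rightarrow F$ almost surely. If $H(0)=0$, then
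$F(0)=(1-1/y)^+$ and this convergence is uniform on $\RR$. The convergence
statements remain true if $\Gamma$ is random and independent of $V$, with
$F^R\Rightarrow H$ almost surely, and if $V_{11}$ has variance $1$ and any
mean.

\medskip
With $\Gamma=T^{1/2}$, the eigenvalues of $\Rh$ are those of $(1/n)VV^*T$.
Thus $F_{y,H}$ is the limit in Yin's theorem, whose moment hypotheses
imply $F^T\Rightarrow H$, and Theorem~1 contains \cite[Theorem 2]{SC}. Our
proof removes one column at a time, as in \cite{SB,S95,BZ,Ya16}, and works
on the negative axis, as in \cite{LC}. For the uniform convergence, the
bound $\operatorname{rank}\Rh\leq n$ replaces the inequalities of Fan and
Sylvester used in \cite{SC}.

To describe the support of $F$, set
\begin{equation}\label{psi}
\psi(w)=w+y\int\frac{wt}{w-t}\,dH(t),\qquad
g(w)=y\int\frac{t^2}{|w-t|^2}\,dH(t).
\end{equation}
At real points outside the support ${\mathcal S}_H$ of $H$ we have
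$\psi'=1-g$. These are the functions $f$ and $g$ of \cite{SC} in the
variable $w=-1/\alpha$.

\head{Proposition 1.}
Suppose that ${\mathcal S}_H$ is a compact subset of $\RP$, and let
$U=\{a\in\RR\smallsetminus{\mathcal S}_H\mid g(a)<1\}$. Then $\psi$ is
strictly increasing on $U$. A point $x>0$ lies outside the support of
$F=F_{y,H}$ if and only if $x=\psi(a)$ for some $a$ in $U$, in which case
\begin{equation}\label{mass}
F(x)=H(a)\ \text{ if }a>0,\qquad F(x)=1-1/y\ \text{ if }a<0.
\end{equation}

The criterion is that of \cite{MP,SCh}. The proof combines two known
devices. One is the Cauchy--Schwarz estimate used for uniqueness in
\cite{SB} and for free convolution with a semicircle law in \cite{Biane}.
The other is the closed form of the logarithmic potential, familiar from
the study of log-determinants \cite{HLN}. The closest precedent for
reading masses from a logarithm is the band mass formula for the Dyson
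equation, due to Alt, Erd\H{o}s, and Kr\"uger
\cite[Proposition 2.6]{AEK}.

\section{Application to Source Detection}
\label{sec:3}

\subsection{The Model}

As in \cite{SC}, a snapshot is $AS+\sigma W$, where $A$ is a $p\times q$
matrix of rank $q<p$, $\sigma>0$, and $S=CZ$ with $C$ nonsingular. The
coordinates of $Z$ and $W$ are independent copies of the standardized
variable $V_{11}$, and the $n$ snapshots are independent. With $B=AC$,
their sample covariance matrix is therefore \eqref{model} for
\begin{equation}\label{array}
d=p+q,\qquad\Gamma=[B\ \ \sigma I],\qquad R=BB^*+\sigma^2I.
\end{equation}
When $q\geq1$, the d.f.\ $H=F^R$ has the form
\begin{equation}\label{H}
H=(1-y_1)1_{[\sigma^2,+\infty[}+y_1G,\qquad 0<y_1<1,
\end{equation}
where $y_1=q/p$ and $G$ is the empirical d.f.\ of the $q$ signal
eigenvalues. The extreme points $b_1$ and $b_2$ of the support of $G$
satisfy $\sigma^2<b_1\leq b_2<+\infty$.

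\subsection{Main Results}

The two theorems below contain, respectively, Theorem~3 and Proposition~2
of \cite{SC}.

\head{Theorem 2.}
In the model \eqref{array}, let $\Rh'=(1/n)YY^*R$, where $Y$ is $p\times n$
with i.i.d.\ standard complex Gaussian entries. If $V_{11}$ is standard
complex Gaussian, the eigenvalues of $\Rh$ and of $\Rh'$ have the same
joint distribution. For any fixed standardized law of $V_{11}$, if $p/n$
stays in a compact subset of $\RP$, then almost surely
\begin{equation}\label{close}
\big\|F^{\Rh}-F_{p/n,F^R}\big\|\to0\quad\text{and}\quad
\big\|F^{\Rh'}-F_{p/n,F^R}\big\|\to0.
\end{equation}
Here $q$, $B$, and $\sigma$ may depend on $p$ in any manner.

\medskip
Since the sequence of arrays is arbitrary, the probability that either
distance exceeds a given $\varepsilon>0$ tends to $0$ uniformly in $q$, $B$,
and $\sigma$.

\head{Theorem 3.}
Let $H$ be given by \eqref{H}, where $G$ is any d.f.\ whose support has
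extreme points $b_1\leq b_2$ in $\oo{\sigma^2,+\infty}$. Let $y>0$ and
$F=F_{y,H}$. Let ${\mathcal S}$ be the closure of the part of the support
of $F$ lying in $\RP$, and put $x_1=\inf{\mathcal S}$ and
$x_4=\sup{\mathcal S}$.
\begin{enumerate}
\item
The mass of $F$ at $0$ is $(1-1/y)^+$, and $x_1<x_4<+\infty$. Moreover,
$x_1>0$ if $y\neq1$, and $x_1=0$ if $y=1$.
\item
The condition
\begin{equation}\label{split}
g(a)=y\left(\frac{(1-y_1)\sigma^4}{(a-\sigma^2)^2}
+y_1\int\frac{t^2\,dG(t)}{(t-a)^2}\right)<1
\quad\text{for some }a\in\oo{\sigma^2,b_1}
\end{equation}
holds if and only if ${\mathcal S}$ is the union of an interval $[x_1,x_2]$
of mass $\min\{1,1/y\}-y_1$ and a closed set of mass $y_1$ with smallest
point $x_3>x_2$. It holds for all small $y$. Once it holds, it persists
and $x_3-x_2$ increases as $y$ decreases.
\item
As $y$ decreases from $1$ to $0$, $x_1\uparrow\sigma^2$ and
$x_4\downarrow b_2$. As $y\downarrow0$, $x_2\to\sigma^2$ and $x_3\to b_1$.
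For small $y$ we have $x_2\downarrow\sigma^2$ and, if $G$ jumps at $b_1$,
$x_3\uparrow b_1$.
\end{enumerate}

In \cite[Proposition 2]{SC} the d.f.\ $G$ is empirical, so it does jump at
$b_1$. In that case $U$ is a finite union of intervals, because $g$ is
convex between consecutive atoms. Thus ${\mathcal S}$ has finitely many
components, and the leftmost one is automatically separated from any
others.

The consequence for detection is immediate. If \eqref{split} holds for
$y=p/n$ and $H=F^R$, then the proportion of eigenvalues of $\Rh$ above any
threshold in $[x_2,x_3]$ differs from $q/p$ by at most the first distance
in \eqref{close}.

\subsection{Two Special Cases}

In the absence of signals, $U=\{a\mid|a-\sigma^2|>\sigma^2\sqrt y\}$, and
$\psi$ sends its two boundary points to the familiar edges
$\sigma^2(1\pm\sqrt y)^2$. If $G$ is concentrated at one point $b$,
minimizing $g$ over $\oo{\sigma^2,b}$ turns \eqref{split} into the
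condition of \cite[Section 3.3]{SC}, namely
\begin{equation}
y\Big(\big((1-y_1)\sigma^4\big)^{1/3}+(y_1b^2)^{1/3}\Big)^3<(b-\sigma^2)^2.
\end{equation}

\section{Conclusion}
\label{sec:4}

The detection theorem of \cite{SC} follows from the monotonicity of
\eqref{Phi} and the identity \eqref{mass}, with no moment assumption
beyond the second. Like the original, it concerns proportions of
eigenvalues. The exact count suggested by the simulations in \cite{SC} is
a finer matter, which we have not addressed. It was established in
\cite{BS} for $\Gamma=R^{1/2}$, with bounded $R$ and finite fourth moments.

\section{Appendix: Proofs}
\label{sec:5}

We use Helly's selection theorem and the fact that a finite measure $\mu$
on $[0,+\infty[$ is determined by its \emph{transform}
$\int s(s+x)^{-1}d\mu(x)$ at rational $s>0$ (by analytic continuation and
Stieltjes inversion). The transform passes to vague limits, since its
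integrand vanishes at infinity. We also use the bounded differences
inequality \cite{McD}: if a real function $X$ of $n$ independent variables
changes by at most $c$ when one of them is changed, then
$\PP(|X-\EE X|>\lambda)\leq2\exp(-2\lambda^2/(nc^2))$.

\head{Lemma 1.}
In the model \eqref{model}, let $u_p(s)$ be the root of \eqref{Phi} for
$y=p/n$ and $H=F^R$. Then, for every $s>0$, almost surely,
\begin{equation}
1-\frac pn\int\frac{x}{s+x}\,dF^{\Rh}(x)-u_p(s)\to0.
\end{equation}

\head{Proof.}
Dividing $\Gamma$ by $\sqrt s$, we may take $s=1$. Let $v_k$ be the $k$-th
column of $V$ and $\xi_k=\Gamma v_k$. Put $Q=(I+\Rh)^{-1}$ and
$Q_k=(I+\Rh-\xi_k\xi_k^*/n)^{-1}$. We need two standard estimates, for
nonrandom matrices $M$ of bounded norm. Both are uniform in $M$.

First, $Q_k-Q$ has rank and norm at most $1$, so
$|\tr M(Q_k-Q)|\leq\|M\|$. For Hermitian $M$, bounded differences and the
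Borel--Cantelli lemma give
\begin{equation}\label{conc}
\tr MQ-\EE\tr MQ=o(n)\quad\text{almost surely and in }L^1.
\end{equation}
Second,
\begin{equation}\label{quad}
\EE|v_1^*Mv_1-\tr M|=o(n).
\end{equation}
Indeed, the off-diagonal part has second moment at most
$2\tr MM^*=O(n)$. In the diagonal part $\sum_iM_{ii}(|V_{i1}|^2-1)$, write
$|V_{i1}|^2-1$ as a bounded centered function of $V_{i1}$ plus a remainder
of $L^1$ norm at most $\varepsilon$. The two sums have $L^1$ norms
$O_\varepsilon(\sqrt n)$ and $O(\varepsilon n)$.

Now let $\beta=(1+\xi_1^*Q_1\xi_1/n)^{-1}\in\left]0,1\right]$ and
$r=\EE\beta$. We have $I-Q=Q\Rh$ and, by the Sherman--Morrison formula,
$Q\xi_1=\beta Q_1\xi_1$. By symmetry of the columns, for nonrandom $D$,
\begin{equation}\label{loo}
\EE\tr D(I-Q)=\EE\big(\beta\,\xi_1^*DQ_1\xi_1\big).
\end{equation}
The choice $D=I$ gives $r=1-\EE\tr(I-Q)/n$. In view of \eqref{conc}, it
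suffices to show that $r-u_p(1)\to0$.

\emph{Bounded $R$.}
Suppose that $\|R\|\leq L$ for all $p$. Take $D=P(I+rR)^{-1}$, where $P$ is
a spectral projection of $R$. By \eqref{quad}, applied conditionally on
$Q_1$, and then by \eqref{conc}, we have in $L^1$
\[
\xi_1^*DQ_1\xi_1=\tr RDQ_1+o(n)=\EE\tr RDQ+o(n).
\]
As $0<\beta\leq1$, \eqref{loo} becomes $\tr D=\EE\tr(I+rR)DQ+o(n)$, that is,
\begin{equation}\label{equiv}
\EE\tr PQ=\tr P(I+rR)^{-1}+o(n).
\end{equation}
For $P=I$ this reads $\Phi(r)=1+o(1)$, and \eqref{stab} gives the result.

\emph{Arbitrary $R$.}
Fix $L>0$. Let $P$ be the spectral projection of $R$ on $\oo{L,+\infty}$,
and let $J$ equal $\sqrt L\,R^{-1/2}$ on the range of $P$ and $I$ on its
kernel. Mark with a tilde the objects built from $J\Gamma$, so that
$\widetilde R=\min\{R,L\}$. We have
$J\widetilde QJ=(J^{-2}+\Rh)^{-1}\leq Q$ and $J^2\geq I-P$. Also, the
ordered eigenvalues of $J\Rh J$ do not exceed those of $\Rh$, since
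$\|J\|\leq1$. Hence
\[
\tr\widetilde Q-\tr P\widetilde Q\leq\tr Q\leq\tr\widetilde Q.
\]
Put $\delta=y/(1+L\tilde r)$. Then \eqref{equiv} for $J\Gamma$ yields
$\tilde r-\delta-o(1)\leq r\leq\tilde r$. On the other hand,
$0\leq\Phi(\tilde r)-\widetilde\Phi(\tilde r)\leq\delta$ and
$\widetilde\Phi(\tilde r)=1+o(1)$, so \eqref{stab} yields
$\tilde r-\delta-o(1)\leq u_p(1)\leq\tilde r+o(1)$. Both $r$ and $u_p(1)$
are nonnegative, and therefore
\[
|r-u_p(1)|\leq\min\{\tilde r,\delta\}+o(1)\leq\sqrt{y/L}+o(1).
\]
Since $L$ is arbitrary and $y=p/n$ is bounded, the lemma follows.
\hfill$\square$

\head{Proof of Theorem 1.}
\emph{Existence and weak convergence.}
Suppose that $p/n\to y$ and $F^R\Rightarrow H$; any pair $(y,H)$ arises in
this way from diagonal matrices. By \eqref{stab}, $u_p(s)\to u(s)$, the
function $u$ is continuous, and $u(+\infty)=1$. By Lemma~1, almost surely,
every vague limit point of $(F^{\Rh})$ has transform $1-(1-u(s))/y$. There
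is thus only one limit point, and it has mass $1$. This gives
\eqref{defF} and the weak convergence.

\emph{The origin.}
The function $K=(1-y)1_{[0,+\infty[}+yF$ has transform $u$. Hence
$K(0)=u(0+)\geq0$, and $K$ is a d.f. Suppose that $H(0)=0$. By
\eqref{Phi}, $u\geq1-y$, and $u(0+)>0$ forces $u(0+)=1-y$. So
$K(0)=(1-y)^+$, that is, $F(0)=(1-1/y)^+$.

\emph{Continuity.}
On $\Omega=\CC\smallsetminus[0,+\infty[$ define $w=w(z)$ by
\begin{equation}
\frac1{w}=\int\frac{dK(\lambda)}{z-\lambda}.
\end{equation}
This analytic function maps $\Omega$ into $\Omega$ and the upper half-plane
into itself. Since $w(-s)=-s/u(s)$, equation \eqref{Phi} says that
$\psi(w(-s))=-s$. By analytic continuation, and then by taking imaginary
parts,
\begin{equation}\label{MP}
\psi(w)=z\ \text{ on }\Omega,\qquad
g(w)=1-\frac{\Im z}{\Im w}<1\ \text{ for }\Im z>0.
\end{equation}
The Cauchy--Schwarz inequality gives, for every complex $\zeta$ outside
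${\mathcal S}_H$,
\begin{equation}\label{cs}
|\psi(\zeta)-\zeta|\leq|\zeta|\sqrt{y\,g(\zeta)}.
\end{equation}
Thus $|z/w|\leq1+\sqrt y$ for $\Im z>0$. Consequently, for $0<\eta<x$,
\begin{equation}\label{lip}
F(x+\eta)-F(x-\eta)\leq\frac{2\eta}{y}
\left|\Im\frac1{w(x+i\eta)}\right|\leq\frac{2(1+\sqrt y)}{y}\,\frac\eta x,
\end{equation}
and $F$ is continuous on $\RP$.

\emph{Uniform convergence.}
Let $H(0)=0$, and let $c_1,\dots,c_{k-1}>0$ divide the mass of $F$ on $\RP$
into $k$ equal parts. By monotonicity,
\begin{equation}\label{polya}
\big\|F^{\Rh}-F\big\|\leq\frac1k+\big(F(0)-F^{\Rh}(0)\big)^+
+\max_j\big|F^{\Rh}(c_j)-F(c_j)\big|.
\end{equation}
The second term tends to $0$ because $F^{\Rh}(0)\geq(1-n/p)^+$, and the
third by weak convergence. Now let $k\to+\infty$.

Finally, the error terms and the exponential tail bound behind Lemma~1 are
uniform in $\Gamma$. By conditioning, the lemma therefore holds for random
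$\Gamma$ independent of $V$. Centering the entries of $V$ changes $\Rh$ by a
matrix of rank at most $2$, and hence, by interlacing, changes $F^{\Rh}$ by
at most $2/p$.
\hfill$\square$

\head{Proof of Proposition 1.}
We have $\psi(\zeta)=\zeta+y\int t\,dH(t)+y\int t^2(\zeta-t)^{-1}dH(t)$. For
distinct $\zeta$ and $a$ outside ${\mathcal S}_H$, it follows that
\begin{equation}\label{dd}
\left|\frac{\psi(\zeta)-\psi(a)}{\zeta-a}-1\right|
=\left|y\int\frac{t^2\,dH(t)}{(\zeta-t)(a-t)}\right|
\leq\sqrt{g(\zeta)g(a)}.
\end{equation}
In particular, $\psi$ is strictly increasing on the open set $U$.

Next, take arguments in $\oo{0,2\pi}$ on $\Omega$. With $w=w(z)$, the
function
\[
y\int\log(w-t)\,dH(t)+(1-y)\log w+\frac zw
\]
has derivative $1/w+(\psi(w)-z)w'/w^2=1/w$. So does
$\int\log\big((z-\lambda)/(1+\lambda)\big)\,dK(\lambda)$. Both functions have
imaginary part $\pi$ on the negative axis, and therefore
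\begin{equation}\label{arg}
\int\arg(z-\lambda)\,dK(\lambda)
=y\int\arg(w-t)\,dH(t)+(1-y)\arg w+\Im\frac zw.
\end{equation}

Let $a\in U$ and $x=\psi(a)>0$, so that $a\neq0$. Let $z=x+i\eta$ with
$\eta\downarrow0$. By \eqref{MP} and \eqref{dd},
$|w-a|\leq\eta/(1-\sqrt{g(a)})$, so $w\to a$ from the upper half-plane. As
$K$ is continuous at $x$, bounded convergence in \eqref{arg} gives
\[
y\big(1-F(x)\big)=1-K(x)=y\big(1-H(a)\big)+(1-y)1_{\{a<0\}}.
\]
This is \eqref{mass}. The right-hand side is constant near $a$, and $\psi$
maps small neighborhoods of $a$ onto neighborhoods of $x$. So $F$ is
constant near $x$, that is, $x$ lies outside its support.

Conversely, let $x>0$ lie outside the support of $F$. Then $1/w$ extends
analytically near $x$, and on the real axis it is real with negative
derivative. It does not vanish at $x$, for otherwise the equation
$z/w-1=y\int t(w-t)^{-1}dH(t)$ would give $-1=0$ in the limit. So $w$ is
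analytic near $x$, $a=w(x)$ is real, and $w'(x)>0$. Fatou's lemma and
\eqref{MP} give $g(a)\leq1-1/w'(x)<1$. The same holds at points near $x$,
so $g<1$ on a bounded open interval $\Delta$ containing $a$. Since
$\int_\Delta(b-t)^{-2}db=+\infty$ for $t\in\Delta$, Tonelli's theorem shows
that $H$ has no mass in $\Delta$. Thus $a\in U$, and $x=\psi(a)$ by
continuity.
\hfill$\square$

\head{Proof of Theorem 2.}
In the Gaussian case, $\Gamma V$ and $R^{1/2}Y$ both have independent
circular Gaussian columns with covariance $R$. Hence $\Rh$ has the law of
$(1/n)R^{1/2}YY^*R^{1/2}$, which is similar to $\Rh'$.

We prove \eqref{close} in the model \eqref{model} for any $\Gamma$ such
that $R$ is nonsingular. This covers $\Rh$, and it covers $\Rh'$ on taking
$\Gamma=R^{1/2}$ and $V=Y$. Put $F_p=F_{p/n,F^R}$. Since
$F_p(0)=(1-n/p)^+\leq F^{\Rh}(0)$, inequality \eqref{polya} reduces the
claim to showing that $F^{\Rh}(c)-F_p(c)\to0$ almost surely for any
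nonrandom $c=c(p)>0$. Dividing $\Gamma$ by $\sqrt c$ rescales both d.f.'s
in the same way, so we may take $c=1$.

Fix an outcome for which Lemma~1 holds at all rational $s$. Every
subsequence has a further subsequence along which $F^{\Rh}$ and $F_p$ both
converge vaguely. The two limits have the same transform, so they
coincide. By \eqref{lip} the common limit has no atom at $1$. Hence
$F^{\Rh}(1)$ and $F_p(1)$ both converge to its mass on $[0,1]$.
\hfill$\square$

\head{Proof of Theorem 3.}
The function $g$ increases from $0$ to $+\infty$ on $\oo{-\infty,\sigma^2}$,
is convex on $\oo{\sigma^2,b_1}$, and decreases to $0$ on
$\oo{b_2,+\infty}$. So $U$ meets these three intervals in
\[
\oo{-\infty,a_1},\qquad\oo{a_2,a_3},\qquad\oo{a_4,+\infty},
\]
the middle one being present exactly when \eqref{split} holds. The rest of
$U$ lies in $\oo{b_1,b_2}$. Since $\psi$ is continuous and strictly
increasing on $U$, and $\psi(\pm\infty)=\pm\infty$, the three images are
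components of $\psi(U)$. We denote them by $\oo{-\infty,x_1}$,
$\oo{x_2,x_3}$, and $\oo{x_4,+\infty}$, and check below that this agrees
with the notation of the theorem. By Proposition~1,
${\mathcal S}\cap\RP=\RP\smallsetminus\psi(U)$.

For real $a$ outside ${\mathcal S}_H$, \eqref{psi} gives
\begin{equation}
\psi(a)=a\big(1-g(a)\big)+ya^2\int\frac{t\,dH(t)}{(a-t)^2}.
\end{equation}
As $g(a_1)=1$, we get $x_1=\psi(a_1)\geq0$, with equality exactly when
$a_1=0$, that is, when $y=g(0)=1$. A point $x>x_1$ outside ${\mathcal S}$
is $\psi(a)$ for some $a>\sigma^2$ in $U$, and then \eqref{mass} gives
\begin{equation}\label{level}
F(x)=H(a)\geq1-y_1,\quad\text{with equality if and only if }a<b_1.
\end{equation}

(i) Theorem~1 gives $F(0)=(1-1/y)^+<1$. As $F$ is continuous on $\RP$ and
${\mathcal S}\subset[x_1,x_4]$, we have $x_1<x_4$. A positive endpoint of a
component of $\psi(U)$ belongs to ${\mathcal S}$. If $x_1=0$, then $F(0)=0$,
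and \eqref{level} shows that all small $x>0$ belong to ${\mathcal S}$. In
every case, $x_1$ and $x_4$ are the extreme points of ${\mathcal S}$.

(ii) Assume \eqref{split}. Since $t/(t-a)>1$ for $t\geq b_1$, we have
$yy_1<1$. Hence, by \eqref{level},
\[
F(x_1)=(1-1/y)^+<1-y_1=F(x_2)=F(x_3).
\]
No point of $U$ lies in $[a_1,a_2]$, so $[x_1,x_2]\subset{\mathcal S}$. This
gives the stated decomposition and masses. Conversely, such a
decomposition provides a point $x>x_1$ outside ${\mathcal S}$ with
$F(x)=1-y_1$, and \eqref{level} yields \eqref{split}. The remaining
assertions hold because $g$ is proportional to $y$ and
\begin{equation}
x_3-x_2=\int_{a_2}^{a_3}\psi'(a)\,da
=\int_{\sigma^2}^{b_1}\big(1-g(a)\big)^+da.
\end{equation}

(iii) For the same reason, $(a_1,a_2,a_3,a_4)\to(\sigma^2,\sigma^2,b_1,b_2)$
as $y\downarrow0$. By \eqref{cs}, $|x_i-a_i|\leq|a_i|\sqrt y$, and the four
limits follow. For monotonicity, write $\psi(a)=a+yh(a)$, where
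$h(a)=\int at(a-t)^{-1}dH(t)$ does not depend on $y$. Fix a small
$\varepsilon>0$. The sign of $\psi'=1-g$ shows that
\[
x_1=\sup_{]0,\sigma^2[}\psi,\qquad
x_4=\inf_{]b_2,+\infty[}\psi,\qquad
x_2=\inf_{]\sigma^2,\sigma^2+\varepsilon[}\psi,\qquad
x_3=\sup_{]b_1-\varepsilon,b_1[}\psi,
\]
the first two for $y\leq1$ and the last two for small $y$. The function $h$
is negative on the first interval and positive on the second. It is
positive on the third because $H$ jumps at $\sigma^2$, and negative on the
fourth if $G$ jumps at $b_1$. Each $x_i$ therefore moves in the stated
direction.
\hfill$\square$

\head{Remark.}
Yin's moment formula, quoted as Theorem~1 in \cite{SC}, was not used above,
but it also follows from \eqref{Phi}. Let $H$ have finite moments $\mu_j$ of
all orders. Then $\varphi(\zeta)=1+y\int\zeta t(1-\zeta t)^{-1}dH(t)$ is
smooth on $\left]-\infty,0\right]$. With $\theta=1/s$ and $\zeta=-\theta u$,
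equation \eqref{Phi} reads $\zeta=-\theta\varphi(\zeta)$. By the implicit
function theorem, $u=\int(1+\theta\lambda)^{-1}dK(\lambda)$ is smooth up to
$\theta=0$. By monotone convergence, its $k$-th Taylor coefficient
($k\geq1$) is $(-1)^ky\nu_k$, where $\nu_k$ is the $k$-th moment of $F$.
Lagrange inversion of formal series now gives
\[
\nu_k=\frac1{y(k+1)}\,[\zeta^k]\Big(1+y\sum_{j\geq1}\mu_j\zeta^j\Big)^{k+1},
\]
where $[\zeta^k]$ extracts a coefficient. The multinomial expansion of this
is Yin's formula. By H\"older's inequality each product of moments in it is
at most $\mu_k$, so $\nu_k\leq c^k\mu_k$ for some $c=c(y)$. Hence Carleman's
condition passes from $H$ to $F$.

\end{document}
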